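# Margin bounds for contextual bandits: Optimal rates from the scales above the margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an optimal margin bound for adversarial contextual bandits with $K$ actions. If the regressor class has sequential metric entropy $H$, the regret against the $\gamma$-margin loss of Foster and Krishnamurthy (2018) is at most $20\big(\frac{T}{\gamma}\int_{\gamma/8}^{K\gamma}H(\varepsilon)\,d\varepsilon\big)^{1/2}$. For $H(\varepsilon)=\varepsilon^{-p}$ with $p>1$ this is of order $\sqrt{T\gamma^{-p}}$, with no factor of $K$. Under a doubling condition and a size condition on $H$, a lower bound matches it up to a constant. We also prove small-loss and high-probability versions, and determine the price of not knowing $\gamma$.

## 1 Introduction

A contextual bandit learner sees a context, picks one of $K$ actions, and is told the loss of that action only. A margin bound compares its total loss with the margin loss of the best score function in a class $\mathcal F$. Such a bound can be small even when the policies induced by $\mathcal F$ are too rich to learn.

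Foster and Krishnamurthy (2018) proved a general bound of this kind by chaining. When $\mathcal F$ has sequential entropy $H(\varepsilon)=\varepsilon^{-p}$, their regret grows as $(KT)^{\frac{p+2}{p+4}\vee\frac{p}{p+1}}$. They asked for a better dependence on $K$, for lower bounds, and for a way to adapt to the margin $\gamma$. We address all three questions.

The first part of the paper shows that margin regret is governed by
$$\mathcal C(\gamma)=\frac1\gamma\int_{\gamma/8}^{K\gamma}H(\varepsilon)\,d\varepsilon .$$
With the same benchmark and covering numbers as the earlier theorem, the regret is at most $20\sqrt{T\mathcal C(\gamma)}$. It improves to $O(\sqrt{L\,\mathcal C(\gamma)}+\mathcal C(\gamma))$ if the benchmark loss is known to be at most $L$.

The table compares rates, ignoring logarithms. Its middle column is what the method of Daniely and Halbertal (2013) gives for this benchmark, and $\mathfrak R$ is the sequential Rademacher complexity of one output coordinate.

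| Class | Foster–Krishnamurthy | Exp4 at one scale | This paper |
|---|---|---|---|
| $H=\varepsilon^{-p}$, $1\le p\le2$ | $(KT)^{\frac{p+2}{p+4}}\gamma^{-\frac{2p}{p+4}}$ | $\sqrt{KT\gamma^{-p}}$ | $\sqrt{T\gamma^{-p}}$ |
| $H=\varepsilon^{-p}$, $p\ge2$ | $(KT/\gamma)^{\frac p{p+1}}$ | $\sqrt{KT\gamma^{-p}}$ | $\sqrt{T\gamma^{-p}}$ |
| General | $K(\mathfrak R/\gamma)^{2/3}T^{1/3}$ | $K\mathfrak R/\gamma$ | $\sqrt K\,\mathfrak R/\gamma$ |
| Linear | $K(T/\gamma)^{2/3}$ | $K\sqrt T/\gamma$ | $\sqrt{KT}/\gamma$ |

The gain comes from the fact that scores sum to zero. To rule out all but a $1/k$ fraction of the actions, a regressor must use scores of order $k\gamma$, and these can be learned from a cover at that coarser scale. Exploration is therefore expensive only at scales where the entropy is small.

The second part gives an explicit algorithm whose guarantee holds with high probability, against a smaller benchmark, and for many margins at once. We then prove lower bounds, which show that the dependence on $T$, $L$, $K$ and $H$ is optimal and that adapting to $\gamma$ has a polynomial cost.

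### 1.1 Preliminaries

In round $t\le T$, an adversary picks $x_t\in\mathcal X$ and $\ell_t\in[0,1]^K$ as a function of the earlier actions. (For a randomized adversary, condition on its coins.) The learner sees $x_t$, plays $a_t\in[K]$, and sees $\ell_t(a_t)$. Its total loss is $\widehat L_T=\sum_t\ell_t(a_t)$.

The class $\mathcal F$ is a nonempty set of maps from $\mathcal X$ to $\mathbb R^K_{=0}=\{s:\sum_as_a=0\}$. We write $B=\sup_{f,x}\|f(x)\|_\infty$, and $f(z)=f(x)_a$ for $z=(x,a)$. The set $S^\gamma_f(x)=\{a:f(x)_a\ge-\gamma\}$ is never empty. The margin loss and the minimax margin regret are
$$L_T^\gamma(f)=\sum_{t=1}^T\sum_{a\in S_f^\gamma(x_t)}\ell_t(a),\qquad \mathrm{Reg}^\gamma_T(\mathcal F)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{f\in\mathcal F}\ \mathbb E\big[\widehat L_T-L_T^\gamma(f)\big].$$

A tree $\mathbf x$ of depth $T$ is a sequence of maps $\mathbf x_t(\xi)=\mathbf x_t(\xi_{1:t-1})$ of a path $\xi\in\{\pm1\}^T$. A set $\mathcal V$ of $\mathbb R^K$-valued trees is an $\varepsilon$-cover on $\mathbf x$ if, for each $f$ and $\xi$, some $\mathbf v\in\mathcal V$ satisfies $\max_t\|f(\mathbf x_t(\xi))-\mathbf v_t(\xi)\|_\infty\le\varepsilon$. Let $\mathcal N_{\infty,\infty}(\varepsilon,\mathcal F,T)$ be the supremum over $\mathbf x$ of the smallest cover size, and let $H(\varepsilon)$ be its logarithm. Note that $H(\varepsilon)=0$ for $\varepsilon\ge B$.

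For nonincreasing $h\ge0$, put
$$\mathcal C_h(\gamma)=\frac1\gamma\int_{\gamma/8}^{K\gamma}h(\varepsilon)\,d\varepsilon,\qquad \mathcal C=\mathcal C_H,\qquad \kappa(\gamma)=\min\{K,\lceil1+2B/\gamma\rceil\}.$$
Both of our algorithms cut a score vector into layers. Given an integer $\kappa$ with $\kappa(\gamma)\le\kappa\le K$, the layers are $j=0,\dots,J$, where
$$J=\lfloor\log_2\kappa\rfloor,\qquad \varepsilon_j=2^{j-2}\gamma,\qquad w_j=2^j\ \ (j<J),\qquad w_J=\kappa+1-2^J.$$
Thus $1\le w_j\le 2^j$ and $\sum_jw_j=\kappa$.

**Lemma 1 (Layer decomposition).** *For all $f\in\mathcal F$, $x\in\mathcal X$ and nonincreasing $h\ge0$,*
$$\sum_{a=1}^K\sum_{j=0}^Jw_j\mathbf 1\{f(x)_a>2\varepsilon_j-\gamma\}\ge K\qquad\text{and}\qquad\sum_{j=0}^J2^jh(\varepsilon_j)\le8\,\mathcal C_h(\gamma).$$

**Related work.** Besides Foster and Krishnamurthy (2018), the closest work is Daniely and Halbertal (2013). For binary losses, including margin classes, they obtain regret $O(\sqrt{KT\,\mathrm{Ldim}\log(KT)})$ by running Exp4 (Auer et al., 2002) on the experts of Ben-David et al. (2009). Applied at one scale of order $\gamma$, this method already gives the exponent $1/2$ in $T$ for our benchmark. Our contribution is the multiscale bound, which removes the factor $K$ and the logarithm, together with its optimality.

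For linear bandit multiclass prediction, van der Hoeven (2020) obtains $O(K\sqrt T)$ convex surrogate regret efficiently. Nonparametric *policy* regret, a different benchmark, is studied by Cesa-Bianchi et al. (2017), by Bibaut et al. (2020) for i.i.d. data, and by Foster and Rakhlin (2020) under realizability.

Several of our tools have precedents. Krishnamurthy et al. (2019) replace the number of actions by a bound on the comparator's density. Discarding unlikely actions to get small-loss bounds goes back to Allenberg et al. (2006), and Allen-Zhu et al. (2018) obtained such bounds for finite policy classes. We also use the minimax framework of Rakhlin et al. (2015), the Prod update (Cesa-Bianchi et al., 2007), and a supermartingale argument in the style of Neu (2015).

Our lower bounds combine a block argument, as in Daniely et al. (2015), with the paired actions of Ito (2024). As in Chase et al. (2025), a pair is refreshed only when it is played. The trade-off between margins parallels the model selection frontier of Marinov and Zimmert (2021).

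## 2 Achievable regret bounds

We learn each layer with its own full-information forecaster and add up the forecasts to obtain action probabilities. Two obstacles arise.

1. **Covers depend on the tree.** A sequential cover is not a list of experts that the learner can run. We show that an optimal adversary needs only binary branching, so that a single tree suffices for the analysis.
2. **The layers must supply enough mass.** By Lemma 1 the comparator's layers have total mass at least $K$, but separately learned layers may not. We correct any deficit with a randomized update whose progress pays for the deficit.

**Full-information regret bound.** In round $t$ a forecaster announces a function $s_t:\mathcal X\times[K]\to[0,1]$. It then receives a point $z_t$ and a number $y_t\in[-1,1]$. Given a threshold $r$ and a scale $\varepsilon$, define $\phi(y)=1-e^{-y}$ and
$$c_f(z,y)=\begin{cases}y\,\mathbf 1\{f(z)\ge r-\varepsilon\},&y\ge0,\\ y\,\mathbf 1\{f(z)>r+\varepsilon\},&y<0.\end{cases}$$

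**Theorem 2.** *For every $r\in\mathbb R$ and $\varepsilon>0$, there is a deterministic forecaster such that, on every sequence and for every $f\in\mathcal F$,*
$$\sum_{t=1}^Ts_t(z_t)\phi(y_t)\le\sum_{t=1}^Tc_f(z_t,y_t)+H(\varepsilon).$$

**Bandit reduction and mass control.** Fix $\eta\in(0,1]$, and set $\kappa=\kappa(\gamma)$ and $\tau=\eta/(3+3\eta)$. Layer $j$ runs Theorem 2 with scale $\varepsilon_j$ and threshold $\varepsilon_j-\gamma$. Denote its forecasts by $s_{t,j}$ and its costs by $c_{f,j}$. On seeing $x_t$, compute
$$\sigma_t(a)=\sum_jw_js_{t,j}(x_t,a),\qquad \Delta_t=\Big(1-\frac1K\sum_a\sigma_t(a)\Big)_+,$$
$$p_t(a)=\frac{(\sigma_t(a)-2\tau)_+}{\max\{\sum_b(\sigma_t(b)-2\tau)_+,\ K(1-3\tau)\}}.$$

1. With probability $p_t(a)$, play $a$ and set $y=-\log(1-\tau\ell_t(a)/\sigma_t(a))$. With the leftover probability, play action 1 and set $y=0$.
2. Toss a fair coin. On heads, let $(z_t,y_t)=((x_t,a_t),y)$. On tails, draw $b$ uniformly from $[K]$ and let $(z_t,y_t)=((x_t,b),-\log(1+\Delta_t))$. Give $(z_t,y_t)$ to every layer.

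In all cases $|y_t|\le\log2$. Let $\mathbb E_t$ denote expectation given the past and $(x_t,\ell_t)$.

**Lemma 3.** *For every $f\in\mathcal F$,*
$$\mathbb E_t\,\ell_t(a_t)\le(1+\eta)\frac\kappa K\sum_{a\in S_f^\gamma(x_t)}\ell_t(a)+\frac2\tau\,\mathbb E_t\sum_jw_j\big[s_{t,j}(z_t)\phi(y_t)-c_{f,j}(z_t,y_t)\big].$$

Summing over rounds gives the main result.

**Theorem 4 (Multiscale margin bound).** *For every $\gamma>0$ and $\eta\in(0,1]$, the strategy above satisfies, against every adversary and for every $f\in\mathcal F$,*
$$\mathbb E\widehat L_T\le(1+\eta)\,\frac{\kappa(\gamma)}K\,\mathbb E L_T^\gamma(f)+\frac{96\,\mathcal C(\gamma)}\eta. \tag{1}$$
*Consequently,*
$$\mathrm{Reg}_T^\gamma(\mathcal F)\le20\sqrt{\frac T\gamma\int_{\gamma/8}^{K\gamma}\log\mathcal N_{\infty,\infty}(\varepsilon,\mathcal F,T)\,d\varepsilon}. \tag{2}$$
*If $\kappa(\gamma)\le K/2$, then also $\mathrm{Reg}_T^\gamma(\mathcal F)\le96\,\mathcal C(\gamma)$.*

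Given a bound $L$ on $\mathbb EL_T^\gamma(f)$, tuning $\eta$ in (1) gives regret at most $20\sqrt{L\,\mathcal C(\gamma)}+96\,\mathcal C(\gamma)$.

**Proposition 5.** *Suppose $B\le1$, $\gamma\le1$ and $H(\varepsilon)\le\varepsilon^{-p}$. Let $k=\min\{K,1/\gamma\}$. Up to a factor depending only on $p$,*
$$\mathrm{Reg}_T^\gamma(\mathcal F)\lesssim\begin{cases}\sqrt{T\gamma^{-p}},&p>1,\\ \sqrt{T\gamma^{-1}\log(8k)},&p=1,\\ \sqrt{Tk^{1-p}\gamma^{-p}},&0<p<1.\end{cases}$$

**Remark 1.** Once capped at $T$, the bound (2) is at most five times the margin bound of Foster and Krishnamurthy, for every class and every choice of their parameters. Appendix B verifies this.

**Rates for specific classes.**

**Example 1 (Finite classes).** Here (2) is at most $20\sqrt{\min\{K,B/\gamma\}\,T\log|\mathcal F|}$. The earlier bound was $O(K\sqrt{T\log|\mathcal F|})$.

**Example 2 (Lipschitz scores).** Suppose each coordinate is a 1-Lipschitz map $[0,1]^p\to[-1,1]$, with $p\ge2$. The standard sup-norm cover gives $H(\varepsilon)=O_p(K\varepsilon^{-p})$, so the regret is $O_p(\sqrt{KT\gamma^{-p}})$. The factor $K$ here comes only from the entropy of $K$ separate functions.

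## 3 An explicit algorithm

At the cost of one logarithm, we can replace the minimax forecasters with explicit experts. We can then also compete with the smaller benchmark
$$\bar L_T^\gamma(f)=\sum_{t=1}^T\max_{a\in S_f^\gamma(x_t)}\ell_t(a)\ \le\ \min\{T,\ L_T^\gamma(f)\}.$$

An $(\mathcal X\times[K])$-valued tree $\mathbf z$ is *$(r,\varepsilon)$-shattered* if each path $\xi$ has an $f\in\mathcal F$ with $\xi_i(f(\mathbf z_i(\xi))-r)>\varepsilon$ for all $i$. Let $d(\varepsilon)$ be the largest depth of such a tree over all $r$. This is a sequential fat-shattering dimension, and it satisfies $\min\{d(\varepsilon),T\}\le H(\varepsilon)/\log2$ (Appendix C). Put $\mathcal D(\gamma)=\mathcal C_d(\gamma)\log(2KT)$.

Fix a finite set $\Gamma$ of margins on which $\mathcal D$ is finite, and use the weights $w_j$ for $\kappa=\kappa(\min\Gamma)$. Appendix C defines, for each layer, a finite expert set $\mathcal E_j$ and a prior $q_{1,j}$ on it. After seeing $x_t$, expert $e$ gives advice $\psi_{t,e}\in[0,1]^K$.

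**Algorithm (Layered-Prod).** Set $\tau=\eta/(1+\eta)$. In round $t$:

1. Choose distributions $(\tilde q_{t,j})_j$ minimizing $\sum_jw_j\mathrm{KL}(\tilde q_{t,j}\|q_{t,j})$ subject to $\sum_a\sigma_t(a)=K$, where $\sigma_t=\sum_jw_j\sum_e\tilde q_{t,j}(e)\psi_{t,e}$.
2. Play $a_t\sim p_t$, where $p_t(a)\propto(\sigma_t(a)-\tau)_+$.
3. With $\lambda_t=\tau\ell_t(a_t)/\sigma_t(a_t)$, set $q_{t+1,j}(e)\propto\tilde q_{t,j}(e)\,(1-\lambda_t\psi_{t,e}(a_t))$.

**Theorem 6.** *Let $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$ and $\gamma\in\Gamma$, Layered-Prod satisfies*
$$\widehat L_T\le(1+\eta)\bar L_T^\gamma(f)+\frac{64\,\mathcal D(\gamma)+4\kappa\log(|\Gamma|/\delta)}\eta .$$
*For each $f$ and $\gamma$, the same inequality holds in expectation with $\delta=1$.*

Let $\mathfrak R=\max_a\sup_{\mathbf x}\mathbb E_\xi\sup_f\sum_{t\le T}\xi_tf(\mathbf x_t(\xi))_a$.

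**Corollary 7.** *Every class satisfies $\mathrm{Reg}_T^\gamma(\mathcal F)\le91\sqrt{K\log(2KT)}\ \mathfrak R/\gamma$.*

**Example 3 (Linear scores).** Let $\mathcal X$ be the unit ball of $\ell_2$. Let $\mathcal F_{\rm lin}$ consist of the maps $x\mapsto(\langle\theta_a,x\rangle)_a$ with $\|\theta_a\|\le1$ and $\sum_a\theta_a=0$. Then $\mathfrak R\le\sqrt T$, so the regret is $O(\sqrt{KT\log(KT)}/\gamma)$.

## 4 Lower bounds

Throughout this section, $c>0$ is a universal constant.

**Theorem 8.** *Let $K\ge3$ and $0<\gamma\le\gamma'$. Let $h:(0,\infty)\to[0,\infty)$ be nonincreasing with $h(4K\gamma')\ge16\log(KT)$, and put $M=\mathcal C_h(64\gamma)$. There is a finite class $\mathcal F$ with $H\le h$ at every scale such that every learner satisfies the following.*

*(a) For each integer $0\le L\le T$, some adversary and some $f\in\mathcal F$ have $L_T^\gamma(f)\le L$ and*
$$\mathbb E[\widehat L_T-L_T^\gamma(f)]\ge c\min\{T,\ \sqrt{LM}+M\}.$$

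*(b) If the learner's worst-case $\gamma'$-margin regret is at most $R$, where $R>0$, then its worst-case $\gamma$-margin regret is at least $c\min\{T,\ TM/R\}$.*

If $h(\varepsilon/2)\le Ah(\varepsilon)$ for all $\varepsilon$, then $\mathcal C_h(\gamma)\le A^6M$. Part (a) then matches (2) and its small-loss form up to a constant depending on $A$. In particular, all three rates in Proposition 5, capped at $T$, are optimal when $4K\gamma\le(16\log(KT))^{-1/p}$.

Part (b) rules out free adaptation to the margin. For $h(\varepsilon)=\varepsilon^{-p}$ with $p>1$, a learner that is optimal at $\gamma'$ loses a factor of order $(\gamma'/\gamma)^{p/2}$ at $\gamma$, until its regret becomes linear. For doubling $h$ and $\sqrt{T\mathcal C_h(\gamma')}\le R\le T$, Theorem 6 with $\eta=R/T$ attains the trade-off in (b) up to logarithms.

Example 3, and hence Corollary 7, is also tight up to its logarithm.

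**Theorem 9.** *If $K\ge3$ and $\gamma\le1/(80K)$, then $\mathrm{Reg}_T^\gamma(\mathcal F_{\rm lin})\ge c\min\{T,\sqrt{KT}/\gamma\}$.*

## 5 Discussion

Margin regret is controlled by an entropy integral that starts near the margin and runs upward. The number of actions enters only through its upper limit.

The results have three limitations. They concern the margin benchmark, whereas the analysis of Foster and Krishnamurthy also bounds ramp-loss and policy regret. Neither of our algorithms is computationally efficient in general. Finally, the lower bounds use adaptive adversaries, and Theorem 8 describes the worst class with a given entropy, not every such class.

## A Layer decomposition

**Proof of Lemma 1.** Let $s=f(x)$ and $g_a=2+2s_a/\gamma$. The inner sum in the first claim is $u_a=\sum_jw_j\mathbf 1\{g_a>2^j\}$. If $g_a>2^J$, then $u_a=\kappa$. Otherwise $u_a=2^i-1\ge g_a-1$, where $i\ge0$ is the least index with $g_a\le2^i$. Hence
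$$u_a\ge\min\{\kappa,\ 1+2s_a/\gamma\}.$$
If $1+2s_a/\gamma\le\kappa$ for all $a$, then summing and using $\sum_as_a=0$ gives $\sum_au_a\ge K$. If this fails for some $a$, then $\kappa<1+2B/\gamma$. This forces $\kappa=K$, and that action alone contributes $K$.

For the second claim, the intervals $[\varepsilon_j/2,\varepsilon_j]$ lie in $[\gamma/8,K\gamma]$ and have disjoint interiors. The $j$th has length $2^j\gamma/8$, and $h\ge h(\varepsilon_j)$ on it. ∎

## B Proofs from Section 2

**Proof of Theorem 2.** For histories $\zeta$ of pairs $(z,y)$, define
$$V_T(\zeta)=-\inf_f\sum_tc_f(z_t,y_t),\qquad V_{t-1}(\zeta)=\sup_z\min_{s\in[0,1]}\sup_{y\in[-1,1]}\big[s\phi(y)+V_t(\zeta,(z,y))\big].$$
These values are bounded. The minimum is attained because the inner supremum is Lipschitz in $s$. Let $s_t(z)$ be the smallest minimizer. Telescoping gives $\sum_ts_t(z_t)\phi(y_t)+V_T\le V_0$ on every sequence, so it suffices to prove $V_0\le H(\varepsilon)$.

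*Reduction to one tree.* Fix $\delta>0$. At a history $\zeta$ of length $t-1$, choose $z$ whose value exceeds $V_{t-1}(\zeta)-\delta$. The sets
$$I_y=\{s\in[0,1]:s\phi(y)+V_t(\zeta,(z,y))\le V_{t-1}(\zeta)-\delta\}$$
are compact intervals, possibly empty, with no common point. By Helly's theorem on the line, there are $y^{-1}$ and $y^{+1}$, not necessarily distinct, with $I_{y^{-1}}\cap I_{y^{+1}}=\emptyset$. Label the current node by $z$, and recurse on the two histories $(\zeta,(z,y^{\pm1}))$. This builds a tree $\mathbf z=(\mathbf x,\mathbf a)$ of depth $T$.

*Exponential weights on that tree.* Let $\mathcal V$ be an $\varepsilon$-cover on $\mathbf x$ with $\log|\mathcal V|\le H(\varepsilon)$. We walk down the tree. At level $t$, the element $\mathbf v$ predicts
$$b_t(\mathbf v)=\mathbf 1\{\mathbf v_t(\xi)_{\mathbf a_t(\xi)}\ge r\}.$$
Let $\bar s_t$ be the average of these predictions under the weights $\exp(-\sum_{i<t}b_i(\mathbf v)y_i)$. Choose $\xi_t$ with $\bar s_t\notin I_{y^{\xi_t}}$, and put $y_t=y^{\xi_t}$. Along the resulting path,
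$$\sum_t\bar s_t\phi(y_t)+V_T\ge V_0-T\delta. \tag{3}$$
At level $t$ the total weight is multiplied by $1-\bar s_t\phi(y_t)\le e^{-\bar s_t\phi(y_t)}$. Hence every $\mathbf v$ satisfies
$$\sum_t\bar s_t\phi(y_t)\le\log|\mathcal V|+\sum_tb_t(\mathbf v)y_t.$$
Given $f$, take $\mathbf v$ within $\varepsilon$ of $f$ on this path. Then
$$\mathbf 1\{f(z_t)>r+\varepsilon\}\le b_t(\mathbf v)\le\mathbf 1\{f(z_t)\ge r-\varepsilon\},$$
so $b_t(\mathbf v)y_t\le c_f(z_t,y_t)$. The left side of (3) is therefore at most $H(\varepsilon)$. Let $\delta\to0$. ∎

**Proof of Lemma 3.** Drop the index $t$. Let $m=\frac1K\sum_a\sigma(a)$, and let $G=\sum_jw_j[s_j(z)\phi(y)-c_{f,j}(z,y)]$. Note that $\tau\le1/6$ and $(1-3\tau)^{-1}=1+\eta$.

*Heads.* Suppose $a$ was drawn from $p$. The forecast terms of $G$ sum to $\sigma(a)\phi(y)=\tau\ell(a)$, and the cost terms sum to $\kappa y\,\mathbf 1\{a\in S_f^\gamma(x)\}$. Since $-\log(1-u)\le u/(1-u)$,
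$$p(a)\,y\le\frac{\sigma(a)-2\tau}{K(1-3\tau)}\cdot\frac{\tau\ell(a)}{\sigma(a)-\tau\ell(a)}\le\frac{(1+\eta)\tau\ell(a)}K.$$
In the leftover case $G=0$. Therefore
$$\mathbb E_t[G\mid\text{heads}]\ge\tau\langle p,\ell\rangle-(1+\eta)\tau\frac\kappa K\sum_{a\in S_f^\gamma(x)}\ell(a). \tag{4}$$

*Tails.* Now $\phi(y)=-\Delta$, so the forecast terms have mean $-m\Delta=-(1-\Delta)\Delta$. By Lemma 1, the cost terms have mean at most $-\log(1+\Delta)$. Therefore
$$\mathbb E_t[G\mid\text{tails}]\ge\log(1+\Delta)-(1-\Delta)\Delta\ge\Delta^2/2. \tag{5}$$

*Leftover probability.* Since $\sum_b(\sigma(b)-2\tau)_+\ge K(m-2\tau)$,
$$1-\sum_ap(a)\le\frac{(1-m-\tau)_+}{1-3\tau}\le2(\Delta-\tau)_+\le\frac{\Delta^2}{2\tau}.$$
The last step follows from $(\Delta-2\tau)^2\ge0$. Thus $\mathbb E_t\ell(a_t)\le\langle p,\ell\rangle+\Delta^2/(2\tau)$. The left sides of (4) and (5) add up to $2\mathbb E_tG$, so adding these inequalities and dividing by $\tau$ proves the lemma. ∎

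**Proof of Theorem 4.** Sum Lemma 3 over $t$ and take expectations. Theorem 2 holds on every sequence, so the last terms total at most
$$\frac2\tau\sum_jw_jH(\varepsilon_j)\le\frac{12}\eta\cdot8\,\mathcal C(\gamma),$$
by Lemma 1. This proves (1). Taking $\eta=1$ proves the final claim.

The regret to $f$ is nonpositive if $\mathbb EL_T^\gamma(f)\ge T$. Otherwise (1) bounds it by $\eta T+96\,\mathcal C(\gamma)/\eta$. If $96\,\mathcal C(\gamma)\le T$, the infimum over $\eta\in(0,1]$ is $2\sqrt{96\,T\mathcal C(\gamma)}$, which gives (2). If not, the right side of (2) exceeds $T$. ∎

**Proof of Proposition 5.** Since $H$ vanishes above 1, we have $\mathcal C(\gamma)\le\gamma^{-p}\int_{1/8}^ku^{-p}\,du$. Evaluate the integral and apply (2). ∎

**Proof of Remark 1.** For parameters $\beta>\alpha>0$ and $\mu\in(0,1)$, the earlier bound is a sum of nonnegative terms that include
$$4K\sqrt{2TH(\beta/2)},\qquad\frac{3e^2\alpha KT}\gamma,\qquad\frac{24e}\gamma\sqrt{\frac{KT}\mu}\int_\alpha^\beta\sqrt{H(\varepsilon)}\,d\varepsilon.$$
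Let $U=\sqrt{KTH(\gamma/8)}$, so that (2) is at most $20U$. If $\beta\le\gamma/4$, the first term is at least $4U$. If $\alpha\ge\gamma/16$, the second is at least $T$. Otherwise $[\gamma/16,\gamma/8]\subset[\alpha,\beta]$, and the third is at least $4U$. ∎

## C Analysis of Layered-Prod

We first check that $n=\min\{d(\varepsilon),T\}$ is at most $H(\varepsilon)/\log2$. Take a shattered tree of depth $n$, and extend it and its $2^n$ paths arbitrarily to depth $T$. The functions that witness two different paths differ by more than $2\varepsilon$ at the node where the paths part. They therefore need different cover elements.

### C.1 The experts

The next lemma is the construction of Littlestone (1988) and Ben-David et al. (2009), applied with a margin.

**Lemma 10.** *Fix $r$ and $\varepsilon$. There are at most $(2KT)^{d(\varepsilon)}$ rules, each mapping $x_{1:t}$ to a vector $v_t\in\{0,1\}^K$, with the following property. For every $f$ and $x_{1:T}$, some rule satisfies*
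$$\mathbf 1\{f(x_t)_a>r+\varepsilon\}\le v_t(a)\le\mathbf 1\{f(x_t)_a\ge r-\varepsilon\}\quad\text{for all }t,a.$$

**Proof.** For $V\subset\mathcal F$, let $\dim V$ be the largest depth of a tree that $V$ $(r,\varepsilon)$-shatters, with $\dim\emptyset=-1$. Put
$$V_z^1=\{f\in V:f(z)>r+\varepsilon\},\qquad V_z^0=\{f\in V:f(z)<r-\varepsilon\}.$$
If $V\ne\emptyset$, at most one of these sets has dimension $\dim V$. Otherwise their trees could be joined under $z$ to form a deeper one. Call the label whose set has larger dimension the *default*, breaking ties toward 1.

A rule is indexed by a set $I\subset[T]\times[K]$ with $|I|\le d(\varepsilon)$. There are at most $(KT+1)^{d(\varepsilon)}$ such sets. The rule starts from $V=\mathcal F$ and visits the points $z=(x_t,a)$ in lexicographic order of $(t,a)$. Outside $I$ it outputs the default. At positions in $I$ it outputs the other label $b$ and replaces $V$ by $V_z^b$.

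Given $f$, place a position in $I$ exactly when $f$ lies in the non-default set. Then $f$ remains in $V$, and each such position lowers $\dim V$. Hence $|I|\le d(\varepsilon)$, and this rule has the required property. ∎

Let $\mathcal I_{\gamma,j}$ be the set of rules for scale $\varepsilon_j=2^{j-2}\gamma$ and threshold $\varepsilon_j-\gamma$. An expert of layer $j$ is a tuple $e=(\gamma,I_j,\dots,I_J)$ with $\gamma\in\Gamma$ and $I_i\in\mathcal I_{\gamma,i}$. Its prior weight is
$$q_{1,j}(e)=|\Gamma|^{-1}\prod_{i\ge j}|\mathcal I_{\gamma,i}|^{-1}.$$
Suppose its rules output $v_j,\dots,v_J$ in round $t$. For $i=J,J-1,\dots,j$ in turn, let $\rho_i$ be the largest number in $[0,1]$ with $\sum_{k\ge i}w_k\rho_k\|v_k\|_1\le K$. The advice is $\psi_{t,e}=\rho_jv_j$.

### C.2 Proof of Theorem 6

*The comparator.* Fix $f$, $\gamma$ and the realized contexts. Choose $I_0,\dots,I_J$ by Lemma 10, and let $e_j=(\gamma,I_j,\dots,I_J)$. These experts compute the same numbers $\rho_i$. By Lemma 1, $\sum_jw_j\|v_j\|_1\ge K$ in every round, so the rescaled total is exactly $K$. Each $v_j$ vanishes outside $S_f^\gamma(x_t)$. Hence
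$$\pi_t=\frac1K\sum_jw_j\psi_{t,e_j}$$
is a probability vector supported on $S_f^\gamma(x_t)$, and $\sum_t\langle\pi_t,\ell_t\rangle\le\bar L_T^\gamma(f)$.

Let $\Phi_t=-\sum_jw_j\log q_{t,j}(e_j)\ge0$. Since $\sum_{j\le i}w_j\le2^{i+1}$, Lemma 1 gives
$$\Phi_1\le\kappa\log|\Gamma|+\sum_i2^{i+1}d(\varepsilon_i)\log(2KT)\le\kappa\log|\Gamma|+16\,\mathcal D(\gamma).$$

*A pathwise inequality.* Step 1 is a KL projection of the joint distribution $w_jq_{t,j}(e)/\kappa$ onto a closed convex set. For such a projection $\tilde q$ of $q$, every feasible $u$ satisfies $\mathrm{KL}(u\|\tilde q)\le\mathrm{KL}(u\|q)$ (Csiszár, 1975). The point masses on $(e_j)_j$ are feasible, so step 1 does not increase the potential. Also $\lambda_t<1$, so step 3 keeps positive weights positive. By induction on $t$, using a comparator for the contexts seen so far, the projection always has a feasible point of finite divergence. The algorithm is thus well defined.

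Put $Y_t(e)=-\log(1-\lambda_t\psi_{t,e}(a_t))$. The normalizer of layer $j$ in step 3 is $1-\lambda_ts_j$, where $s_j=\sum_e\tilde q_{t,j}(e)\psi_{t,e}(a_t)$. Moreover,
$$\sum_jw_j\log(1-\lambda_ts_j)\le-\lambda_t\sigma_t(a_t)=-\tau\ell_t(a_t).$$
Therefore $\Phi_{t+1}\le\Phi_t-\tau\ell_t(a_t)+\sum_jw_jY_t(e_j)$. Summing over $t$,
$$\tau\widehat L_T\le\Phi_1+\sum_jw_j\sum_tY_t(e_j). \tag{6}$$

*Concentration.* We have $\sum_a(\sigma_t(a)-\tau)_+\ge K(1-\tau)$ and $\tau/(1-\tau)=\eta$. So every expert $e$ satisfies
$$\mathbb E_t\,e^{Y_t(e)}=1+\sum_{a:\,p_t(a)>0}p_t(a)\frac{\tau\ell_t(a)\psi_{t,e}(a)}{\sigma_t(a)-\tau\ell_t(a)\psi_{t,e}(a)}\le\exp\Big(\frac\eta K\langle\psi_{t,e},\ell_t\rangle\Big).$$
It follows that the variables
$$W_j=\sum_{e\in\mathcal E_j}q_{1,j}(e)\exp\Big(\sum_t\Big[Y_t(e)-\frac\eta K\langle\psi_{t,e},\ell_t\rangle\Big]\Big),\qquad W=\sum_j\frac{w_j}\kappa W_j$$
have mean at most 1. They do not depend on $f$ or $\gamma$. Keeping only the term $e_j$ in $W_j$, and then using concavity of the logarithm, gives
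$$\sum_jw_j\sum_tY_t(e_j)\le\eta\sum_t\langle\pi_t,\ell_t\rangle+\Phi_1+\kappa\log W.$$
Together with (6), this yields, for all $f$ and $\gamma$,
$$\widehat L_T\le(1+\eta)\bar L_T^\gamma(f)+\frac{32\,\mathcal D(\gamma)+2\kappa\log|\Gamma|+\kappa\log W}\tau.$$
To finish, use $1/\tau\le2/\eta$ together with $\mathbb P(W>1/\delta)\le\delta$ or $\mathbb E\log W\le0$. ∎

### C.3 Proof of Corollary 7

Let $d_a(\varepsilon)$ be the dimension restricted to trees that use only action $a$. Fix $r$, and run a separate default predictor from Lemma 10 for each action, updating it on its mistakes. This errs at most $\sum_ad_a(\varepsilon)$ times on any path of an $(r,\varepsilon)$-shattered tree. On one path it errs at every node. Hence $d(\varepsilon)\le\sum_ad_a(\varepsilon)$.

We bound $d_a$ by the block argument of Rakhlin et al. (2015). Suppose $n=\min\{d_a(\varepsilon),T\}\ge1$. Repeat each node of a shattered tree of depth $n$ for $\lfloor T/n\rfloor$ rounds, and branch on the sign of the sum of the $\xi_t$ in that block. Take the function witnessing the resulting path. The constant $r$ and any leftover rounds contribute zero mean, so Khintchine's inequality gives
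$$\mathfrak R\ge\varepsilon n\sqrt{\lfloor T/n\rfloor/2}\ge\varepsilon\sqrt{nT}/2.$$

If $\mathfrak R\ge\gamma T/16$, the corollary is trivial. Otherwise the last display forces $n<T$ for all $\varepsilon\ge\gamma/8$. Then $d(\varepsilon)\le4K\mathfrak R^2/(\varepsilon^2T)$ on this range, and
$$\mathcal D(\gamma)\le\frac{32K\mathfrak R^2\log(2KT)}{\gamma^2T}.$$
Apply Theorem 6 in expectation with $\Gamma=\{\gamma\}$. Tuning $\eta$ as in Theorem 4 gives regret at most $16\sqrt{T\mathcal D(\gamma)}$, and $16\sqrt{32}<91$. ∎

## D Proofs from Section 4

### D.1 From trials to regret

A *trial* is an adaptive adversary with a finite random seed $\omega$, together with regressors $g_\omega$. After some round it may announce that it is *solved*, and all later losses are then zero. The rounds up to that point are *active*. A *probe* is an active round in which the learner plays an action other than 1. The trial has *hardness* $M\ge1$ if the following hold.

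- **(T1)** In active rounds $\ell(1)=1/4$, and every other action has expected loss at least $1/2$ given the learner's observations.
- **(T2)** In active rounds, all actions in $S^\gamma_{g_\omega}(x)$ have loss zero.
- **(T3)** For every learner and time limit, the expected number of probes is at least $M\cdot\mathbb P(\text{solved})$.

Attach a block index $b\in[T]$ to the contexts. A class *hosts* the trial if, for each $b$ and $\omega$, it contains a function $f_{b,\omega}$ with
$$f_{b,\omega}(b,x)=g_\omega(x),\qquad S^\gamma_{f_{b,\omega}}(b',x)=\{1\}\ \text{ for }b'\ne b.$$

**Lemma 11.** *If $\mathcal F$ hosts a trial of hardness $M$, then Theorem 8(a) holds for $\mathcal F$ with this $M$. If $\mathcal F$ also contains $f_0$ with $S_{f_0}^{\gamma'}\equiv\{1\}$, then so does Theorem 8(b).*

**Proof.** Choose integers $n,\Lambda\ge1$ with $n\Lambda\le T$. Run independent trials, with seeds $\omega_1,\dots,\omega_n$, in $n$ consecutive blocks of length $\Lambda$. Use zero losses afterwards. Let $N_b$ be the number of active rounds in block $b$, and let $q$ be the average over blocks of the probability of being solved.

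Action 1 has total loss $L_0=\frac14\sum_bN_b$. By (T1) and (T3),
$$\mathbb E[\widehat L_T-L_0]\ge nMq/4. \tag{7}$$
By (T2), $L_T^\gamma(f_{b,\omega_b})=L_0-N_b/4$. Also $N_b=\Lambda$ whenever block $b$ is unsolved. Averaging over $b$ and the seeds, some fixed choice of them has regret at least
$$\tfrac14\big(nMq+\Lambda(1-q)\big)\ge\tfrac14\min\{nM,\Lambda\}. \tag{8}$$

(a) If $L\le M$, take $n=1$ and $\Lambda=T$. The comparator has loss zero, and (8) is at least $\frac18\min\{T,\sqrt{LM}+M\}$. If $L>M$, take $n=\lceil\sqrt{L/M}\rceil$ and $\Lambda=\lfloor L/n\rfloor\ge\sqrt{LM}/4$. The comparator has loss at most $L$, and (8) is at least $\sqrt{LM}/16\ge(\sqrt{LM}+M)/32$.

(b) Let $n=\lceil8R/M\rceil\le\max\{1,16R/M\}$. If $n\le T$, take $\Lambda=\lfloor T/n\rfloor$. Since $L_0=L_T^{\gamma'}(f_0)$, (7) forces $q\le1/2$. The left side of (8) is then at least $T/(16n)\ge\frac1{256}\min\{T,TM/R\}$. If $n>T$, then $TM/R<8$, and (8) with a single block already gives regret at least $1/4$. ∎

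### D.2 Proof of Theorem 8

*Parameters.* Let $Q$ be the largest integer with $2^{Q+1}\le K-1$, so that $K\le2^{Q+2}$. For $0\le j\le Q$, set
$$\beta_j=2^{j+3}\gamma,\qquad u_j=\lfloor h(\beta_j)/2\rfloor,\qquad v_j=u_j-u_{j+1},\qquad m_j=(v_j-j)_+,$$
with $u_{Q+1}=0$. Since $\beta_Q\le4K\gamma'$, we have $v_Q=u_Q\ge8\log K-1\ge4(Q+1)$. In particular $m_Q\ge1$.

*The trial.* The trial passes in order through the stages $j$ with $m_j\ge1$. In stage $j$, the actions $2,\dots,2^{Q+1}+1$ are split into $2^j$ pairs of groups, each group of size $2^{Q-j}$. The seed contains a uniformly random *special* pair for the stage. It also contains, for each pair, an independent uniform string of $m_j$ bits.

Each pair has a counter that starts at 1, and the pair is *live* while its counter is at most $m_j$. The context lists the stage and all its counters. In a live pair, the bit indexed by the counter selects one group, whose actions have loss 0. Action 1 has loss $1/4$, and all remaining actions have loss 1.

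Playing in a live pair increments its counter. The stage ends when its special pair dies, and the trial is solved after the last stage.

Let $G$ be the group selected in the special pair, and define
$$g_\omega(x)=2\gamma\Big(\frac K{|G|}\mathbf 1_G-\mathbf 1\Big).$$
On contexts where the special pair is dead, set $g_\omega=0$. In stage $j$ we have $\|g_\omega(x)\|_\infty\le\beta_j$. Property (T2) holds because $S_{g_\omega}^\gamma(x)=G$. Property (T1) holds because the current bit of a live pair has not affected any observation.

*Hardness.* Suppose $r$ pairs are live in stage $j$. Define
$$\Psi=\frac{m_j(r+1)}2+\sum_{i>j}\frac{m_i(2^i+1)}2,$$
and let $\Psi=0$ once the trial is solved. This quantity never increases, and it changes only when a pair dies.

Given the observations, the special pair is uniform among the live pairs. So at a death, the first term of $\Psi$ is replaced by 0 with probability $1/r$, and by $m_jr/2$ otherwise. The expected drop is $m_j$, which is the number of probes spent on the dying pair. Hence
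$$\mathbb E[\text{probes}]\ge\Psi_0-\mathbb E\Psi_{\rm end}\ge\Psi_0\,\mathbb P(\text{solved}),$$
and the hardness is $\Psi_0\ge1$.

To bound $\Psi_0$, note that $\sum_{j\le Q}j2^j\le Q2^{Q+1}\le\frac12\,2^Qv_Q$. Summation by parts gives $\sum_j2^jv_j\ge\frac12\sum_j2^ju_j$. Therefore
$$\Psi_0\ge\frac12\sum_j2^jm_j\ge\frac14\sum_j2^jv_j\ge\frac1{32}\sum_j2^jh(\beta_j)\ge\frac1{256\gamma}\int_{8\gamma}^{4K\gamma}h\ge\frac{\mathcal C_h(64\gamma)}{256}.$$
The last step uses that $h$ is nonincreasing and that $64K-8\le64(4K-8)$ for $K\ge3$.

*Entropy.* Let $f_0\equiv2\gamma'(Ke_1-\mathbf 1)$. Let $f_{b,\omega}$ equal $g_\omega$ on block $b$ and $f_0$ elsewhere, and let $\mathcal F$ consist of all these functions. It hosts the trial. Also $B\le4K\gamma'$, so $H(\varepsilon)=0$ for $\varepsilon\ge4K\gamma'$.

For smaller $\varepsilon$, replace $g_\omega$ by zero on the stages with $\beta_j\le\varepsilon$. This gives a pointwise $\varepsilon$-cover, and hence a cover on every tree. On a stage $j$ that is used, $g_\omega$ depends only on the special pair and its string, which leaves $2^{j+m_j}=2^{v_j}$ possibilities. Consequently
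$$H(\varepsilon)\le\log(T+1)+\sum_{j:\,\beta_j>\varepsilon}v_j\le\frac{h(\varepsilon)}2+\frac{h(\varepsilon)}2,$$
because the sum telescopes. Lemma 11 completes the proof. ∎

### D.3 Proof of Theorem 9

*The trial.* Form $k=\lfloor(K-1)/2\rfloor$ pairs from the actions other than 1. There are $m=\lfloor(40\gamma)^{-2}\rfloor$ stages. In stage $i$, the two actions of each pair receive opposite signs $\omega_{a,i}$, uniformly and independently across pairs and stages. The one or two unpaired actions have $\omega_{a,i}=0$.

All pairs start each stage live, and playing in a live pair kills it. The stage ends after $\lceil k/3\rceil$ kills, and the trial is solved after the last stage. Live actions with sign $+1$ have loss 0, action 1 has loss $1/4$, and all others have loss 1. Thus (T1) holds, and (T3) holds with $M=m\lceil k/3\rceil\ge cK/\gamma^2$.

Define an offset $o\in\mathbb R^K_{=0}$ that equals $-12\gamma$ on dead actions and $-2\gamma$ on unpaired actions, and takes a common value on live actions. During a stage, the dead pairs number less than half the live pairs, so the common value lies in $[0,8\gamma]$. The context is $(i,o)$. Put
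$$g_\omega(i,o)_a=10\gamma\,\omega_{a,i}+o_a.$$
This is at most $18\gamma$ for every action. It is at most $-2\gamma$ unless $a$ is live with sign $+1$, which gives (T2).

*Linear realization.* Let $\nu=20\gamma(Ke_1-\mathbf 1)$. In $\mathbb R^m\oplus\mathbb R^T\oplus\mathbb R\oplus\mathbb R^K$, encode the context $(b',i,o)$ and the function $f_{b,\omega}$ by
$$x=\tfrac12(e_i,\ e_{b'},\ 1,\ 4o),\qquad\theta_a=\Big(20\gamma\,\omega_{a,\cdot},\ -2\nu_ae_b,\ 2\nu_a,\ \tfrac12(e_a-\mathbf 1/K)\Big).$$
Because $\gamma\le1/(80K)$, each of the four components of either vector has norm at most $1/2$. So $\|x\|\le1$ and $\|\theta_a\|\le1$. Also $\sum_a\theta_a=0$, and
$$\langle\theta_a,x\rangle=g_\omega(i,o)_a+\nu_a\mathbf 1\{b'\ne b\}.$$
When $b'\ne b$, every action other than 1 has score at most $18\gamma-20\gamma<-\gamma$. Hence $\mathcal F_{\rm lin}$ hosts the trial, and Lemma 11 with $L=T$ proves the theorem. ∎
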